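\documentclass[12pt, oneside, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\om}{\varOmega}
\newcommand{\oh}{\varOmega_h}
\newcommand{\Ho}{\mathring{H}^1}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\x}{\mathfrak{u}}
\newcommand{\y}{\mathfrak{v}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\dive}{div}

\title[A short proof of parameter robustness for DPG losses]
{A short proof of parameter robustness for DPG loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

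\begin{document}

\begin{abstract}
  We give a short, self-contained proof of the parameter robustness
  theorem of Cort\'es Castillo, Dahmen, and Gopalakrishnan for loss
  functions built from an ultraweak Discontinuous Petrov Galerkin (DPG)
  formulation with a scaled test norm. We identify the broken test
  space with an orthogonal complement, so that the loss becomes a
  squared distance. The $K$-functional identity then follows from the
  Pythagorean theorem, and both error bounds follow, with the original
  constants, from a single inequality. Neither inf-sup theory nor an
  auxiliary boundary value problem is needed. The last item of the
  theorem, a limit statement, is proved in the sense in which the
  original argument establishes it, namely for the coefficients of the
  functionals involved. For their values we show that it is false in
  general and determine exactly when it holds.
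\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Motivation}

When a neural network is trained on residuals to approximate the
solutions of a parameter-dependent partial differential equation, the
value of the loss is usually all that is known about the quality of a
prediction. One therefore wants a loss that is bounded above and below
by multiples of the squared error. Such losses are called
{\em variationally correct} in~\cite{BDO}. For diffusion problems with
high contrast, it also matters how the two multiples depend on the
diffusion coefficient.

Cort\'es Castillo, Dahmen, and Gopalakrishnan~\cite{CDG} address this
question with an ultraweak DPG formulation whose test norm contains a
scaling factor~$s$. Their main theorem \cite[Theorem~6.1]{CDG} shows
that the ideal loss is equivalent to a squared error norm, with
explicit constants that depend only on the ratio of a stability
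constant $c_\alpha$ to~$s$ and tend to one as this ratio tends to zero.
It also expresses the loss exactly through a Peetre $K$-functional, and
it combines two scaling factors to enclose the $L_2$ error of the
interior variables. The purpose of this note is to prove that theorem
directly from the definitions.

\subsection{Related Works}

The proof in~\cite{CDG} is a reduction to the theory of ultraweak
formulations of Demkowicz and Gopalakrishnan~\cite{DG}. It invokes
\cite[Theorem~7.6 and Example~7.8]{DG} for continuity and the inf-sup
condition, and \cite[Theorem~7.9 and Propositions~7.10--7.11]{DG} for
the $K$-functional identity and the norm equivalence. We refer to these
results as they are quoted in~\cite{CDG}; our comparison is with this
chain of results, and is not a line-by-line comparison with~\cite{DG}.
Formula~\eqref{eq:distance} below is equivalent to their
$K$-functional identity and should be credited to~\cite{DG}.

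The trial norm and the explicit constant go back to Gopalakrishnan,
Muga, and Olivares \cite[Theorem~3.1]{GMO}, who treated the Helmholtz
equation. They prove continuity and an inf-sup condition separately,
the latter by solving a global auxiliary problem, and they rely on a
further lemma for injectivity. Our scalar identity~\eqref{eq:square} is
their optimized Young inequality written as a completed square.
Carstensen, Demkowicz, and Gopalakrishnan
\cite[Lemma~2.2, Theorems~2.3 and~3.1]{Breaking} identify minimal
extension norms with dual norms by pairing Dirichlet and Neumann
problems on each element. They then transfer stability from unbroken to
broken formulations by characterizing conforming functions through
their jumps. The connection between DPG and least-squares methods is
studied by Storn~\cite{Storn}. More recent work treats scaled norms for
the practical DPG method for advection~\cite{Fortin} and loss functions
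for monotone nonlinear problems~\cite{Monotone}.

The device we use is classical. It is von Neumann's description of the
graph of an adjoint operator as an orthogonal complement~\cite{vN}.
Measuring errors by orthogonal projections is also the idea behind the
hypercircle method of Prager and Synge~\cite{PS}.

\subsection{Our Contribution}

A broken test function satisfies no boundary or interface conditions.
Membership in the test space is therefore decided by testing with
smooth functions supported inside the elements. In other words, the
test space is an orthogonal complement by the very definition of weak
derivatives. The equation defining the loss then describes an
orthogonal projection, and the loss is a squared distance.

This observation replaces all the DPG theory listed above. We need no
wellposedness theorem for the broken or the unbroken ultraweak
formulation, no local or global auxiliary problem, no duality of trace
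norms, and no characterization of conforming functions. Reliability and
efficiency become two instances of the same inequality. Besides the
bound that defines $c_\alpha$, the only tools are integration by parts
and the projection theorem. The constants are those of~\cite{CDG}, and
the coefficient need not be piecewise constant.

One part of the statement requires care. Item~(5) of
\cite[Theorem~6.1]{CDG} says that two error bounds converge to a
two-parameter loss as the scaling factors grow, but that loss itself
depends on the scaling factors. The argument in~\cite{CDG} shows that
the coefficients in the defining expressions converge. We prove this,
with a rate. The stronger reading, that the differences of the values
tend to zero, cannot be proved: we show that these differences tend to
infinity whenever the interface error is nonzero.

\subsection{Layout of the Paper}

Section~\ref{sec:model} sets up the model problem and its ultraweak
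formulation. The theorem is stated and proved in
Section~\ref{sec:robust}. Section~\ref{sec:limit}, on which that proof
does not depend, settles the stronger reading of the last item.

\section{A parametric diffusion model}
\label{sec:model}

\subsection{The model problem and its first-order form}

Let $\om\subset\mathbb R^d$ be a bounded Lipschitz domain, let
$f\in L_2(\om)$, and let $\alpha$ be a measurable function with
$0<\alpha_{\min}\le\alpha\le\alpha_{\max}<\infty$. This includes every
parameter considered in~\cite{CDG}. Set
\[
  \cX_0=L_2(\om)^d\times L_2(\om),
  \qquad
  \cW=H(\dive,\om)\times\Ho(\om).
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L_2$ inner products and
norms over $\om$, and $\|\cdot\|_{\cW}$ for the standard norm of $\cW$.
The first-order operator and its formal adjoint are
\[
  A_\alpha(r,w)=(\alpha r+\nabla w,\ \dive r),
  \qquad
  A_\alpha^*(\tau,\nu)=(\alpha\tau-\nabla\nu,\ -\dive\tau).
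\]
Let $u\in\Ho(\om)$ be the weak solution of
$-\dive(\alpha^{-1}\nabla u)=f$ and let $q=-\alpha^{-1}\nabla u$. Then
$\x_0=(q,u)$ belongs to $\cW$ and satisfies $A_\alpha\x_0=F$, where
$F=(0,f)$.

Throughout, $c_\alpha>0$ is any constant such that
\begin{equation}
  \label{eq:calpha}
  \|\z\|\le c_\alpha\|A_\alpha\z\|,\qquad \z\in\cW.
\end{equation}
We recall the standard reason why one exists. For $\z=(r,w)\in\cW$,
integration by parts and the Friedrichs inequality give
\[
  \alpha_{\min}\|r\|^2\le(\alpha r,r)=(A_\alpha\z,\z),
  \qquad
  \|w\|\le C_\om\|\nabla w\|
  \le C_\om\big(\|A_\alpha\z\|+\alpha_{\max}\|r\|\big).
\]
Hence $\|\z\|^2\le C(\|A_\alpha\z\|^2+\|A_\alpha\z\|\,\|\z\|)$, which
implies~\eqref{eq:calpha}. The same bound on $\|\nabla w\|$, together
with $\|\dive r\|\le\|A_\alpha\z\|$, now shows that
$\|A_\alpha\cdot\|$ is equivalent to $\|\cdot\|_{\cW}$.

\subsection{The ultraweak DPG formulation}

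Let $\oh$ be a partition of $\om$ into finitely many open Lipschitz
elements~$K$. The broken test space is
\[
  \cY=\prod_{K\in\oh}H(\dive,K)\times H^1(K),
\]
viewed as a subspace of $\cX_0$. On it, $A_\alpha^*$ acts element by
element. For $\z=(r,w)\in\cW$, let
$\gamma\z=(w|_{\partial K},\,r\cdot n|_{\partial K})_{K\in\oh}$. The
trial space is $\cX=\cX_0\times\hat\cX$, where $\hat\cX=\gamma\cW$. We
write its elements as $\w=(\w_0,\hat\w)$, and set
\[
  Z(\hat\w)=\{\z\in\cW:\gamma\z=\hat\w\},
  \qquad
  \|\w\|_{\cX}^2=\|\w_0\|^2+\inf_{\z\in Z(\hat\w)}\|\z\|_{\cW}^2 .
\]
For $\hat\w=(\hat w,\hat r_n)$ and $\y=(\tau,\nu)\in\cY$, the DPG form is
\[
  b_\alpha(\w,\y)=(\w_0,A_\alpha^*\y)+\langle\hat\w,\y\rangle_h,
  \qquad
  \langle\hat\w,\y\rangle_h=\sum_{K\in\oh}
  \big(\langle\tau\cdot n,\hat w\rangle_{\partial K}
  +\langle\hat r_n,\nu\rangle_{\partial K}\big).
\]
These are the spaces and the form of~\cite{CDG}, with the superscript
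``dpg'' omitted.

We use the following textbook facts \cite[Chapter~I]{GR}. The trace
$H^1(K)\to H^{1/2}(\partial K)$ and the normal trace
$H(\dive,K)\to H^{-1/2}(\partial K)$ are continuous, and
$\langle\tau\cdot n,w\rangle_{\partial K}
=\int_K(\tau\cdot\nabla w+w\dive\tau)$ for $\tau\in H(\dive,K)$ and
$w\in H^1(K)$. Summing over the elements gives
\begin{equation}
  \label{eq:green}
  \langle\gamma\z,\y\rangle_h=(A_\alpha\z,\y)-(\z,A_\alpha^*\y),
  \qquad \z\in\cW,\ \y\in\cY.
\end{equation}
In particular, the exact solution $\x=(\x_0,\hat\x)$, with
$\hat\x=\gamma\x_0$, satisfies
\begin{equation}
  \label{eq:exact}
  b_\alpha(\x,\y)=(F,\y),\qquad \y\in\cY.
\end{equation}
That \eqref{eq:exact} has no other solution will follow
from~\eqref{eq:two-sided}.

\section{Parameter robustness of the scaled DPG loss}
\label{sec:robust}

\subsection{Loss functionals and error norms}

For $s>0$, give $\cY$ the Hilbert norm
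\[
  \|\y\|_{\cY,s}^2=\|A_\alpha^*\y\|^2+s^{-2}\|\y\|^2 .
\]
The ideal loss of $\w\in\cX$ is $\hL_s(\w)=\|\varepsilon\|_{\cY,s}^2$,
where $\varepsilon\in\cY$ solves
\begin{equation}
  \label{eq:riesz}
  (\varepsilon,\y)_{\cY,s}=(F,\y)-b_\alpha(\w,\y),\qquad \y\in\cY.
\end{equation}

Since $\gamma$ is continuous, $Z(\hat\w)$ is a closed affine subspace
of the Hilbert space $(\cW,\|A_\alpha\cdot\|)$. Its element of least
norm, the minimal extension $E\hat\w$, satisfies
\begin{equation}
  \label{eq:E}
  Z(\hat\w)=E\hat\w+Z(0),
  \qquad
  (A_\alpha E\hat\w,A_\alpha\phi)=0\quad\text{for all }\phi\in Z(0).
\end{equation}
The error norm and the $K$-functional are defined, for $\w\in\cX$ and
$\g\in\cX_0$, by
\[
  \|\w\|_{s,\alpha}^2=\|\w_0\|^2+s^2\|A_\alpha E\hat\w\|^2,
  \qquad
  K(s,\g)=\inf_{\phi\in Z(0)}
  \big(\|\g-\phi\|^2+s^2\|A_\alpha\phi\|^2\big).
\]
The constant in the theorem is
\begin{equation}
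  \label{eq:k}
  k_{s,\alpha}=\frac12\left(\frac{c_\alpha^2}{s^2}
  +\sqrt{\frac{c_\alpha^4}{s^4}+4\frac{c_\alpha^2}{s^2}}\right).
\end{equation}
Finally, for $0<s_1<s_2$, abbreviate
\[
  k_i=k_{s_i,\alpha},\qquad
  P_1=\frac{s_2^2\,\hL_{s_1}(\w)}{s_2^2-s_1^2},\qquad
  P_2=\frac{s_1^2\,\hL_{s_2}(\w)}{s_2^2-s_1^2}.
\]
The two-parameter functionals of~\cite{CDG} are then
\begin{equation}
  \label{eq:two-parameter}
  \begin{aligned}
    \hL_{s_1,s_2}(\w)&=P_1-P_2,\\
    \hL^{L}_{s_1,s_2}(\w)&=(1+k_1)^{-1}P_1-(1+k_2)P_2,\\
    \hL^{R}_{s_1,s_2}(\w)&=(1+k_1)P_1-(1+k_2)^{-1}P_2 .
  \end{aligned}
\end{equation}
We denote the gaps between them by
\[
  \delta^L=\hL_{s_1,s_2}(\w)-\hL^L_{s_1,s_2}(\w),
  \qquad
  \delta^R=\hL^R_{s_1,s_2}(\w)-\hL_{s_1,s_2}(\w).
\]

\subsection{The robustness theorem}

\begin{theorem}[{\cite[Theorem~6.1]{CDG}}]
  \label{thm:main}
  Let $s>0$ and $0<s_1<s_2$. For any $\w\in\cX$, with error
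  $\e=(\e_0,\hat\e)=\x-\w$, the following statements hold.
  \begin{enumerate}
  \item\label{it:1} The loss $\hL_s$ satisfies
    \begin{equation}
      \label{eq:two-sided}
      (1+k_{s,\alpha})^{-1}\|\e\|_{s,\alpha}^2
      \le\hL_s(\w)\le
      (1+k_{s,\alpha})\|\e\|_{s,\alpha}^2 .
    \end{equation}
    It is variationally correct, i.e., bounded above and below by
    positive multiples of $\|\e\|_{\cX}^2$, with factors independent of
    $\w$ and of the mesh.

  \item\label{it:2} The loss is given exactly by
    \[
      \hL_s(\w)=s^2\|A_\alpha E\hat\e\|^2+K(s,\e_0-E\hat\e).
    \]

  \item\label{it:3} $\hL_{s_1,s_2}(\w)\ge0$.

  \item\label{it:4} The interior error is enclosed by
    \[
      \hL^L_{s_1,s_2}(\w)\le\|\e_0\|^2\le\hL^R_{s_1,s_2}(\w).
    \]

  \item\label{it:5} Keep $c_\alpha$ fixed and let $s_1\to\infty$. Then
    $\hL^L_{s_1,s_2}$ and $\hL^R_{s_1,s_2}$ converge to $\hL_{s_1,s_2}$
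    coefficient by coefficient: the four factors $(1+k_i)^{\pm1}$
    in~\eqref{eq:two-parameter} tend to one, uniformly in $s_2>s_1$ and
    in all $\alpha$ satisfying~\eqref{eq:calpha} with this constant.
    Moreover,
    \[
      0\le\delta^L,\ \delta^R\le
      \Big(\frac{c_\alpha}{s_1}+\frac{c_\alpha^2}{s_1^2}\Big)(P_1+P_2).
    \]
  \end{enumerate}
\end{theorem}

Since $\w$ is arbitrary, the theorem covers network predictions in any
finite element subspace of $\cX$. Items~(\ref{it:1})--(\ref{it:4}) are
as in~\cite{CDG}. In item~(\ref{it:5}) we have made the mode of
convergence explicit and added a rate. All five items will be read off
from the formula
\begin{equation}
  \label{eq:distance}
  \hL_s(\w)=\inf_{\z\in Z(\hat\e)}
  \big(\|\e_0-\z\|^2+s^2\|A_\alpha\z\|^2\big).
\end{equation}
It shows why the estimate~\eqref{eq:two-sided} is symmetric. The
quantity $\|\e\|_{s,\alpha}^2$ is the same infimum with $\e_0$ in place
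of $\e_0-\z$. One passes from either to the other by adding or
subtracting $\z$, and the two operations obey the same bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We first prove~\eqref{eq:distance}. In the Hilbert space
  $\cH=\cX_0\times\cX_0$, put
  \[
    T\y=(A_\alpha^*\y,\ s^{-1}\y)\quad(\y\in\cY),
    \qquad
    G\z=(-\z,\ sA_\alpha\z)\quad(\z\in\cW),
  \]
  and let $M=G(Z(0))$. Then $T$ is an isometry for $\|\cdot\|_{\cY,s}$,
  and \eqref{eq:green} reads
  \begin{equation}
    \label{eq:green2}
    \langle\gamma\z,\y\rangle_h=(G\z,T\y)_{\cH}.
  \end{equation}

  We claim that $T\cY=M^\perp$. The inclusion $T\cY\subseteq M^\perp$
  is~\eqref{eq:green2} with $\gamma\z=0$. Conversely, write an element
  of $M^\perp$ as $(\g,s^{-1}\y)$, with $\g=(g_1,g_2)$ and
  $\y=(\tau,\nu)$ in $\cX_0$. Then $(\y,A_\alpha\phi)=(\g,\phi)$ for all
  $\phi\in Z(0)$, and in particular for all smooth $\phi$ compactly
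  supported in an element $K$. This says that
  $\nabla\nu=\alpha\tau-g_1$ and $\dive\tau=-g_2$ weakly in each $K$.
  Hence $\y\in\cY$ and $\g=A_\alpha^*\y$, which proves the claim.

  Now let $v=(\e_0,0)+GE\hat\e\in\cH$. By \eqref{eq:riesz},
  \eqref{eq:exact}, and \eqref{eq:green2},
  \[
    (T\varepsilon,T\y)_{\cH}=b_\alpha(\e,\y)=(v,T\y)_{\cH},
    \qquad\y\in\cY.
  \]
  Thus $T\varepsilon$ is the orthogonal projection of $v$ onto
  $M^\perp$. Its norm is the distance from $v$ to the subspace $M$, so
  \[
    \hL_s(\w)=\|T\varepsilon\|_{\cH}^2
    =\inf_{\phi\in Z(0)}\|v+G\phi\|_{\cH}^2 .
  \]
  With $\z=E\hat\e+\phi$ we have $v+G\phi=(\e_0-\z,\,sA_\alpha\z)$, and
  \eqref{eq:distance} follows.

  \medskip
  {\em Proof of item~(\ref{it:1}):}
  Let $t=c_\alpha/s$ and $k=k_{s,\alpha}$. By~\eqref{eq:k},
  $k(k-t^2)=t^2$. Therefore, for all real $a$ and $b$,
  \begin{equation}
    \label{eq:square}
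    (1+k)(a^2+b^2)-(a+tb)^2-b^2=\frac{(ka-tb)^2}{k}\ge0 .
  \end{equation}
  Given $\g\in\cX_0$ and $\z\in\cW$, take $a=\|\g\|$ and
  $b=s\|A_\alpha\z\|$. Since $\|\g\pm\z\|\le a+tb$
  by~\eqref{eq:calpha}, we obtain
  \begin{equation}
    \label{eq:shift}
    \|\g\pm\z\|^2+s^2\|A_\alpha\z\|^2
    \le(1+k)\big(\|\g\|^2+s^2\|A_\alpha\z\|^2\big).
  \end{equation}
  With the minus sign, $\g=\e_0$, and $\z=E\hat\e$, this
  and~\eqref{eq:distance} give the upper bound in~\eqref{eq:two-sided}.
  With the plus sign, any $\z\in Z(\hat\e)$, and $\g=\e_0-\z$, it gives
  \[
    \|\e\|_{s,\alpha}^2
    \le\|\e_0\|^2+s^2\|A_\alpha\z\|^2
    \le(1+k)\big(\|\e_0-\z\|^2+s^2\|A_\alpha\z\|^2\big),
  \]
  and the infimum over $\z$ yields the lower bound. Finally, the
  equivalence of $\|A_\alpha\cdot\|$ and $\|\cdot\|_{\cW}$ does not
  involve the mesh. Taking infima over $Z(\hat\e)$ turns it into an
  equivalence of $\|\e\|_{s,\alpha}$ and $\|\e\|_{\cX}$, so $\hL_s$ is
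  variationally correct.

  \medskip
  {\em Proof of item~(\ref{it:2}):}
  Put $\z=E\hat\e+\phi$ in~\eqref{eq:distance} and use
  $\|A_\alpha\z\|^2=\|A_\alpha E\hat\e\|^2+\|A_\alpha\phi\|^2$, which
  holds by~\eqref{eq:E}.

  \medskip
  {\em Proof of item~(\ref{it:3}):}
  By~\eqref{eq:distance}, $s^{-2}\hL_s(\w)$ is an infimum of
  nonincreasing functions of $s$. Hence $P_1\ge P_2$.

  \medskip
  {\em Proof of item~(\ref{it:4}):}
  By the definition of the error norm,
  \[
    \|\e_0\|^2=
    \frac{s_2^2\|\e\|_{s_1,\alpha}^2-s_1^2\|\e\|_{s_2,\alpha}^2}
    {s_2^2-s_1^2}.
  \]
  By~\eqref{eq:two-sided}, $\|\e\|_{s_i,\alpha}^2$ lies between
  $(1+k_i)^{-1}\hL_{s_i}(\w)$ and $(1+k_i)\hL_{s_i}(\w)$. Inserting
  these bounds gives both inequalities.

  \medskip
  {\em Proof of item~(\ref{it:5}):}
  By~\eqref{eq:k}, we have $k_2\le k_1$ and
  \begin{equation}
    \label{eq:k-bounds}
    \frac{c_\alpha}{s_i}\le k_i
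    \le\frac{c_\alpha}{s_i}+\frac{c_\alpha^2}{s_i^2}.
  \end{equation}
  This proves the convergence of the coefficients. It also bounds the
  gaps, because
  \begin{equation}
    \label{eq:gaps}
    \delta^L=\frac{k_1}{1+k_1}P_1+k_2P_2,
    \qquad
    \delta^R=k_1P_1+\frac{k_2}{1+k_2}P_2
  \end{equation}
  by~\eqref{eq:two-parameter}.
\end{proof}

\section{The two-parameter loss for large scaling factors}
\label{sec:limit}

Item~(5) of \cite[Theorem~6.1]{CDG} is displayed there as
$\hL^L_{s_1,s_2}(\w)\to\hL_{s_1,s_2}(\w)$ and
$\hL^R_{s_1,s_2}(\w)\to\hL_{s_1,s_2}(\w)$. This can be read as the
claim that $\delta^L$ and $\delta^R$ tend to zero for each fixed $\w$.
That claim does not follow from the convergence of the coefficients,
since $P_1$ and $P_2$ may grow with $s_1$. It is trivially true for
$\w=\x$, when all the functionals vanish. The next result decides every
other case.

\begin{proposition}
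  \label{prop:limit}
  Fix $\alpha$, $c_\alpha$, and $\w\in\cX$ with $\w\ne\x$. Let
  $s_1\to\infty$, with $s_2>s_1$ depending on $s_1$ in any way.
  \begin{enumerate}
  \item If $\hat\w=\hat\x$, then each of $\delta^L$ and $\delta^R$
    tends to zero if and only if $s_2-s_1\to\infty$. In that case all
    three functionals in~\eqref{eq:two-parameter} converge to
    $\|\e_0\|^2$.
  \item If $\hat\w\ne\hat\x$, then $\delta^L\to\infty$ and
    $\delta^R\to\infty$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\eta=\|A_\alpha E\hat\e\|$. By~\eqref{eq:calpha}, $\eta=0$ if and
  only if $\hat\e=0$. By~\eqref{eq:k-bounds}, both $k_i$ and
  $k_i/(1+k_i)$ equal $(1+o(1))\,c_\alpha/s_i$. By~\eqref{eq:two-sided},
  $\hL_{s_i}(\w)=(1+o(1))(\|\e_0\|^2+s_i^2\eta^2)$. All terms
  in~\eqref{eq:gaps} are nonnegative, so each gap equals
  $(1+o(1))\,c_\alpha D$, where
  \begin{align*}
    D&=\frac{1}{s_2^2-s_1^2}
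    \left[\frac{s_2^2}{s_1}\big(\|\e_0\|^2+s_1^2\eta^2\big)
    +\frac{s_1^2}{s_2}\big(\|\e_0\|^2+s_2^2\eta^2\big)\right]\\
    &=\Big(\frac1{s_1}-\frac1{s_2}+\frac1{s_2-s_1}\Big)\|\e_0\|^2
    +\frac{s_1s_2}{s_2-s_1}\,\eta^2 .
  \end{align*}
  If $\eta>0$, then $D\ge s_1\eta^2\to\infty$. If $\eta=0$, then
  $\e_0\ne0$, and $D\to0$ exactly when $s_2-s_1\to\infty$. In that case
  the interval $[\hL^L_{s_1,s_2}(\w),\hL^R_{s_1,s_2}(\w)]$ has length
  $\delta^L+\delta^R\to0$, and it contains both $\|\e_0\|^2$ and
  $\hL_{s_1,s_2}(\w)$.
\end{proof}

Sharper constants would not restore convergence of the values, as the
following example shows.

\begin{example}[An error that the two-parameter loss does not detect]
  Choose any nonzero $\hat\e\in\hat\cX$ and let
  $\w=\x-(E\hat\e,\hat\e)$. Since $K(s,0)=0$,
  Theorem~\ref{thm:main}(\ref{it:2}) gives
  $\hL_s(\w)=s^2\|A_\alpha E\hat\e\|^2$ for all $s>0$. Hence
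  \[
    \hL_{s_1,s_2}(\w)=0\quad\text{for all }0<s_1<s_2,
    \qquad\text{whereas}\qquad
    \|\e_0\|^2=\|E\hat\e\|^2>0 .
  \]
  No upper bound for $\|\e_0\|^2$ can therefore approach
  $\hL_{s_1,s_2}(\w)$. The enclosure in
  Theorem~\ref{thm:main}(\ref{it:4}) remains valid, but
  $\hL_{s_1,s_2}$ alone does not certify the interior error on $\cX$.
\end{example}

\end{document}
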